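# Near-Optimal Rates for Deterministic Linear-Oracle Methods under Every Curvature Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that access the feasible set only through linear optimization are known to be fast when the set is strongly or uniformly convex, and when its dimension is small. A high-dimensional set that is flat in some directions and curved in others falls under neither case.

We measure the curvature of an arbitrary compact convex set in Euclidean space by how far its caps of depth $\eta$ are from affine subspaces of dimension $k$. A *curvature profile* is an upper bound on these distances that is nondecreasing in $\eta$ and grows no faster than $\sqrt\eta$. For every profile we determine, up to polylogarithmic factors, how many linear optimizations a deterministic method needs, in the worst case over the sets obeying the profile, to minimize a smooth or a Lipschitz convex function. The objective is given explicitly and other computation is not counted. One formula gives the answer for all profiles, and one algorithm attains it without knowing the profile. For smooth and strongly convex objectives of fixed condition number, logarithmically many gradient evaluations can replace explicit access. Up to logarithms, the formula contains the known optimal rates for general, strongly convex and uniformly convex sets. It also gives fast dimension-free rates for sets with flat faces.

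## 1. Introduction

The Frank-Wolfe method (Frank & Wolfe, 1956) and its relatives minimize a convex function over a set by solving linear problems over that set. For smooth objectives the error after $t$ linear optimizations is of order $1/t$, and in high dimension this is the best possible. Garber & Hazan (2015) showed that curvature of the set changes the picture. If the set and the objective are both strongly convex, the error is $O(1/t^2)$ wherever the optimum lies. The optimal rate in their setting is now known to be $1/t^4$ (Grimmer & Liu, 2026; Pokutta, 2026).

These results require curvature in every direction at every boundary point. One segment on the boundary destroys the assumption, so it already fails for the convex hull of two disjoint balls. Garber and Hazan ended their paper by asking whether other sets allow faster rates, and what linear optimization can achieve in other regimes, including the non-smooth one. Behind both questions is a more basic one: *which geometric quantity governs the cost of optimizing with a linear oracle?*

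We give an answer by developing the observation on which their proof rests. Call the part of the set that lies within distance $\eta$ of a supporting hyperplane a *cap* of depth $\eta$. Their analysis uses the fact that shallow caps of a strongly convex set are close to a point. We let $w_k(\eta)$ measure how close the caps are to affine subspaces of dimension $k$, where the subspace may change from cap to cap. The relevant quantity is then

$$Q(w,\rho)=\inf_{k\in\{0,1,\dots\},\ 0<\theta\le1}\left\{\frac{k+1}{\theta}+\frac{w_k(\theta\rho)^2}{\rho^2}\right\}.\tag{1}$$

For target error $\epsilon$ we set $\rho=\sqrt{\epsilon/\beta}$ if the objective is $\beta$-smooth, and $\rho=\epsilon/G$ if it is $G$-Lipschitz. All distances are Euclidean.

We prove that a single algorithm minimizes an explicitly given convex objective of either kind, over any compact convex set, with $Q(w,\rho)$ linear optimizations up to logarithmic factors. We also prove a matching lower bound for deterministic methods. It holds for the class of sets with $w\le\varphi$, for *every* bound $\varphi$ that is nondecreasing in the depth and grows no faster than its square root. Finding the optimal rate under any such assumption thus reduces to evaluating (1).

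Curvature and dimension turn out to interact. The following consequences are stated for smooth objectives and up to logarithms.

- Over the convex hull of $m$ sets that are $\alpha$-strongly convex, the error is $\beta m^2/(\alpha^2t^4)$ once $t$ exceeds the order of $m$.
- Under $w_k(\eta)\lesssim\sqrt\eta+(k+1)^{-s}$ with $s>1/2$, the optimal deterministic rate is $t^{-(1+4s)/(1+s)}$. This is slower than the rate for either term alone.
- Under $w_k(\eta)\lesssim\sqrt\eta\,(k+1)^{-s}$, it is $t^{-\max\{4,\,2+4s\}}$. Thinner caps bring no gain until $s$ passes $1/2$.

### 1.1 Related Work

The $1/t$ rate and its tightness are treated by Jaggi (2013) and Lan (2013). Levitin & Polyak (1966) proved linear convergence over strongly convex sets when the gradient stays away from zero. Kerdreux et al. (2021) extended the theorem of Garber and Hazan to uniformly convex sets, and Halbey et al. (2026a) showed that $1/t^2$ is tight for the classical method.

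The closest works are Grimmer & Liu (2026) and Pokutta (2026). The first establishes the rate $1/t^4$ over strongly convex sets for perfectly conditioned quadratics. The second covers every condition number, uniformly convex sets, and lower bounds for randomized methods. In our terms, their assumptions bound $w_0$. On those classes their bounds avoid our logarithmic losses. In fixed dimension, Halbey et al. (2026b) obtain linear convergence by cutting planes, with only first-order access to the objective.

Our algorithm draws on several known ideas.

- Its outer loop is a level method (Lemaréchal et al., 1995), and its inner loop separates or approximates, as in Hazan et al. (2018).
- Its queries are averages, as in Lan (2015). Lin & Zhang (2026) also hold one endpoint of the average fixed over several cuts. They minimize functions with $m$ smooth pieces and condition number $\kappa$ using $O(m\sqrt\kappa\log(1/\epsilon))$ subgradients.
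- Its centers come from a regularized form of the inscribed ellipsoid method (Tarasov et al., 1988; Khachiyan, 1990). Regularized cutting-plane methods appear in Nesterov (1995) and in arXiv:2612.37288. Log-determinant bounds of the kind we use are familiar from Cesa-Bianchi et al. (2005).

The additional step is to show that each cut, once divided by its margin, is described by a shallow cap.

The lower bound uses a resisting oracle (Nemirovski & Yudin, 1983) on a perturbed weighted $\ell_1$ ball, following Grimmer and Liu. Their quadratic perturbation controls $w_0$. We construct a multiscale perturbation that controls all the $w_k$ at once and still reveals only one coordinate per call.

| Reference | Feasible set | Convex objective | Linear optimizations |
|---|---|---|---|
| Jaggi (2013), Lan (2013) | arbitrary | smooth | $\Theta(1/\epsilon)$ |
| Garber & Hazan (2015) | strongly convex | smooth, strongly convex | $O(\epsilon^{-1/2})$ |
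| Pokutta (2026) | $q$-uniformly convex | smooth, strongly convex | $\Theta(\epsilon^{-(q-1)/(q+2)})$ |
| Halbey et al. (2026b) | dimension $d$ | Lipschitz | $O(d^2\log(1/\epsilon))$ |
| this paper | any profile $\varphi$ | smooth or Lipschitz | $\tilde\Theta(Q(\varphi,\rho))$ |

*Table 1. Oracle complexity under different assumptions. The last row concerns deterministic methods and an explicitly given objective. See Corollary 1 for gradient access.*

## 2. Preliminaries

### 2.1 Caps and Curvature Profiles

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D$. A method is given a point $x_0\in\mathcal K$ and an oracle $\mathcal O_{\mathcal K}(c)\in\arg\min_{v\in\mathcal K}c\cdot v$. It has no other access to $\mathcal K$. The convex objective $f:\mathbb R^d\to\mathbb R$ is known. As is usual for fully corrective methods, we count oracle calls and treat computations that involve only $f$ and past answers as exact and free.

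We assume that $f$ is either $G$-Lipschitz or $\beta$-smooth on $\mathbb R^d$. The latter means $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac\beta2\|y-x\|^2$ for all $x,y$. Accordingly, $\rho=\epsilon/G$ or $\rho=\sqrt{\epsilon/\beta}$. We write $f^*=\min_{\mathcal K}f$, let $G_{\mathcal K}$ be the largest norm of a subgradient of $f$ at a point of $\mathcal K$, and set

$$L=\ln(e+G_{\mathcal K}D/\epsilon).$$

**Definition 1 (cap widths).** For $u\ne0$ and $\eta>0$ let

$$C(u,\eta)=\Big\{v\in\mathcal K:\ u\cdot v\le\min_{z\in\mathcal K}u\cdot z+\eta\|u\|\Big\}.$$

The $k$th cap width of $\mathcal K$ at depth $\eta$ is

$$w_k(\eta)=\sup_{u\ne0}\ \min_{E}\ \max_{v\in C(u,\eta)}\operatorname{dist}(v,E),$$

where $E$ ranges over affine subspaces of dimension at most $k$.

Thus $w_k(\eta)$ is the largest Kolmogorov width of a cap. It is nondecreasing in $\eta$. Shrinking a cap by a factor $\lambda$ toward a minimizer of $u\cdot v$ puts it inside the cap of depth $\lambda\eta$, so

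$$w_k(\lambda\eta)\ge\lambda\,w_k(\eta)\qquad(0<\lambda\le1).\tag{2}$$

**Definition 2 (curvature profile).** A profile is a sequence of functions $\varphi_k:(0,\infty)\to[0,\infty)$, $k\ge0$, such that $\varphi_k(\eta)$ is nondecreasing and $\varphi_k(\eta)/\sqrt\eta$ is nonincreasing in $\eta$. A set *obeys* $\varphi$ if $w_k(\eta)\le\varphi_k(\eta)$ for all $k$ and $\eta$.

The square root is the growth rate of shallow caps of a ball. Every set obeys a smallest profile, namely $\varphi_k(\eta)=\sup_{t\ge1}w_k(t\eta)/\sqrt t$. We define $Q(\varphi,\rho)$ by (1) with $\varphi$ in place of $w$.

### 2.2 The Algorithm

The main procedure receives a nonempty closed convex set $S$, which will be a level set of $f$, and a point $x\in\mathcal K\setminus S$. It tries either to find a point of $\mathcal K$ substantially closer to $S$ or to separate the two sets. Let $p$ be the point of $S$ nearest to $x$, and put

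$$\Delta=\|x-p\|,\qquad\tau=\Delta/4,\qquad\nu=(x-p)/\Delta,$$

$$U=\{u:\ \|u\|\le1,\ \ u\cdot(x-y)\ge3\tau\ \text{ for all }y\in S\},$$

$$R=\max\{\|u-\nu\|:\ u\in U,\ \|u\|=1\}.$$

The set $U$ is compact and convex and contains $\nu$. Taking $y=p$ shows that $u\cdot\nu\ge3/4$ on $U$. Hence

$$\|u\|\ge3/4\ \text{ for all }u\in U,\qquad R^2\le1/2.\tag{3}$$

A *cut* is a pair of vectors $(u_j,a_j)$. Given $\sigma>0$, a *center* of a list of cuts is the $u$-part of a solution of

$$\begin{aligned}\min_{u\in U,\ X\succ0}\quad&\Phi(u,X)=\frac{\|u-\nu\|^2}{\sigma^2}+\operatorname{tr}X-\ln\det X-d\\ \text{s.t.}\quad&\sigma\sqrt{a_j^\top Xa_j}\le(u_j-u)\cdot a_j\quad\text{for all }j.\end{aligned}\tag{4}$$

The constraints say that an ellipsoid around $u$ survives all the cuts. The program is convex in $(u,X^{1/2})$. Its objective has compact sublevel sets, so a center exists whenever the program is feasible.

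**Algorithm 1:** Search$(x,S,N,\theta)$, where $0<\theta\le1/2$.

1. Set $\sigma^2=20R^2/N$, $\bar u=\nu$, $\bar v=\mathcal O_{\mathcal K}(\nu)$ and $V=\{x,\bar v\}$. Start with no cuts.
2. Repeat $N$ times:
   - (a) If $\operatorname{dist}(\operatorname{conv}V,S)\le3\tau$, return a point of $\operatorname{conv}V$ nearest to $S$.
   - (b) Set $\Gamma=\bar u\cdot(x-\bar v)$. If $\Gamma<3\tau$, return *disjoint*.
   - (c) Let $u$ be a center of the current cuts. Set $c=(1-\theta)\bar u+\theta u$ and $v=\mathcal O_{\mathcal K}(c)$. Add $v$ to $V$.
   - (d) If $c\cdot(x-v)\le(1-\theta)\Gamma+2\theta\tau$, *move*: replace $(\bar u,\bar v)$ by $(c,v)$. Otherwise add the cut $(u,x-v)$.
3. Return *fail*.

Throughout the run, $\bar u\in U$ and $\bar v$ minimizes $\bar u\cdot v$ over $\mathcal K$. The answer *disjoint* is therefore correct, since it gives $\bar u\cdot(v-y)\ge3\tau-\Gamma>0$ for all $v\in\mathcal K$ and $y\in S$.

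A *round* at $(x,S)$ runs Search for $N=2,4,8,\dots$ and, for each $N$, for $\theta=1/2,1/4,\dots,1/N$. It returns the first answer other than *fail*.

**Algorithm 2:** Minimization to accuracy $\epsilon$.

1. Take $g\in\partial f(x_0)$. Set $\hat x=x_0$ and $\underline f=f(x_0)+g\cdot(\mathcal O_{\mathcal K}(g)-x_0)$.
2. While $h:=f(\hat x)-\underline f>\epsilon$, perform a *phase*:
   - (a) Set $\ell=\underline f+h/2$, $S=\{y:f(y)\le\ell\}$ and $x=\hat x$.
   - (b) If $S\neq\emptyset$, perform rounds at $(x,S)$, replacing $x$ by each returned point, until $f(x)\le\ell+h/4$ or a round returns *disjoint*.
   - (c) If $S=\emptyset$ or *disjoint* was returned, set $\underline f=\ell$. Otherwise set $\hat x=x$.
3. Return $\hat x$.

The algorithm uses none of $w$, $D$, $\beta$ and $G$. Its output is a convex combination of $x_0$ and oracle answers.

### 2.3 Our Results

All constants hidden by $O(\cdot)$ in the two theorems are absolute.

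**Theorem 1.** Let $\mathcal K$ be any compact convex set, with cap widths $w$. Let $f$ be convex, explicitly given, and $\beta$-smooth or $G$-Lipschitz. Algorithm 2 returns $\hat x\in\mathcal K$ with $f(\hat x)-f^*\le\epsilon$ after
$$O\big(L^5\,Q(w,\rho)\big)$$
oracle calls. In particular, it makes $O(L^5Q(\varphi,\rho))$ calls on every set that obeys a profile $\varphi$.

**Theorem 2.** There are absolute constants $c_0,Q_0>0$ with the following property. Fix a profile $\varphi$, an accuracy $\epsilon>0$, and either $\beta>0$ or $G>0$. Suppose $Q=Q(\varphi,\rho)\ge Q_0$. Then there are a dimension $n\le Q$ and a point $y\in\mathbb R^n$ such that the following holds for $f(x)=\frac\beta2\|x-y\|^2$, respectively $f(x)=G\|x-y\|$. For every deterministic method that starts at $x_0=0$ and makes at most
$$c_0\,Q/\sqrt{\ln Q}$$
oracle calls, there is a compact convex set $\mathcal K\subset\mathbb R^n$, containing $0$ and obeying $\varphi$, on which the output is infeasible or has error greater than $\epsilon$. This instance has $L=O(\ln Q)$.

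The method in Theorem 2 may know $\varphi$ and $f$, query any directions, and output any point. The theorem concerns the class of sets that obey $\varphi$. Individual members of the class can be easier.

## 3. Proof of Theorem 1

We first explain where (1) comes from. Search makes about $1/\theta$ moves. Between two moves, an oracle answer either lies in the cap of depth $\theta\Delta$ at $\bar u$, or it yields a cut whose margin is large in proportion to its depth. After division by their margins, all these cuts are close to one subspace of dimension $k+1$. So the cuts of the entire run are close to a subspace of dimension about $(k+1)/\theta$.

The next lemma shows that the centers (4) exploit such a subspace without knowing it or the margins. Its proof is in the appendix.

**Lemma 1.** Let $(u_1,a_1),\dots,(u_T,a_T)$ be cuts such that each $u_j$ is a center of the preceding cuts. Suppose that $u^*\in U$, a linear subspace $F$, and positive multiples $b_j$ of the $a_j$ satisfy
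$$(u_j-u^*)\cdot b_j\ge1,\qquad\|b_j\|\le B,\qquad\operatorname{dist}(b_j,F)\le r$$
for all $j$. Then
$$\frac T5\le\frac{\|u^*-\nu\|^2}{\sigma^2}+\dim F\cdot\ln(1+\sigma^2TB^2)+\sigma^2Tr^2.$$

**Lemma 2.** Algorithm 1 is well defined. Let $L_\Delta=\ln(e+4D/\Delta)$. If the algorithm fails, then for every $k\ge0$,
$$N\le10^4\left(\frac{(k+1)L_\Delta^2}{\theta}+\frac{R^2\,w_k(\theta\Delta)^2}{\Delta^2}\right).$$

*Proof.* Consider an iteration that does not return in step (a). A nearest pair of points of $\operatorname{conv}V$ and $S$ gives a unit vector $u^*$ with $u^*\cdot(v-y)>3\tau$ for all $v\in V$ and $y\in S$. Since $x\in V$, we have $u^*\in U$ and $\|u^*-\nu\|\le R$. Moreover,

$$u^*\cdot(x-v)=u^*\cdot(x-p)-u^*\cdot(v-p)<\tau\qquad(v\in V).\tag{5}$$

If $R=0$, then $u^*=\nu$, and (5) makes the first iteration return in step (b). So $\sigma>0$ whenever step (c) is reached.

Take any earlier cut $(u,a)$, where $a=x-v$. Let $\bar u,\bar v,\Gamma$ have the values they had when it was made. Put
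$$\zeta=\bar u\cdot(v-\bar v)\ge0,\qquad\lambda=\Big(1+\frac{\zeta}{2\theta\tau}\Big)^{-1},\qquad b=\frac{\lambda a}{\tau}.$$
We have $\bar u\cdot a=\Gamma-\zeta$. The test in step (d) was negative, so $\theta\,u\cdot a>(1-\theta)\zeta+2\theta\tau$. Using $\theta\le1/2$ and (5),
$$(u-u^*)\cdot a>\tau+\frac{\zeta}{2\theta}=\frac\tau\lambda.$$
Hence

$$(u-u^*)\cdot b\ge1,\qquad\|b\|\le D/\tau.\tag{6}$$

In particular, $u^*$ together with a small multiple of the identity is feasible for (4). So the center in step (c) exists.

Next we locate $b$. The point $v'=\bar v+\lambda(v-\bar v)$ is in $\mathcal K$, and by (3),
$$\bar u\cdot(v'-\bar v)=\lambda\zeta\le2\theta\tau\le\theta\Delta\|\bar u\|.$$
So both $v'$ and $\bar v$ belong to $C(\bar u,\theta\Delta)$. Fix an affine subspace $E$ of dimension at most $k$ such that this cap is within $w_k(\theta\Delta)$ of $E$. Since $\lambda a=\lambda(x-\bar v)-(v'-\bar v)$, we get

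$$\operatorname{dist}\big(b,\ (E-E)+\operatorname{span}\{x-\bar v\}\big)\le\frac{2w_k(\theta\Delta)}\tau=\frac{8w_k(\theta\Delta)}\Delta.\tag{7}$$

The subspace in (7) has dimension at most $k+1$ and depends only on $(\bar u,\bar v)$.

Now suppose the algorithm fails, and take $u^*$ from iteration $N$. Let the first $N-1$ iterations consist of $M$ moves and $T$ cuts. Initially $\Gamma\le D$. Each move replaces $\Gamma-2\tau$ by at most $(1-\theta)(\Gamma-2\tau)$. In iteration $N$ we still have $\Gamma-2\tau\ge\tau$. Therefore $M\le L_\Delta/\theta$.

Let $F$ be the sum of the subspaces in (7) over the $M+1$ values of $(\bar u,\bar v)$. Then $\dim F\le2(k+1)L_\Delta/\theta$. We apply Lemma 1 with (6) and (7). Since $\sigma^2T\le20R^2\le10$ and $\ln(1+10D^2/\tau^2)\le5L_\Delta$, it gives
$$T\le\frac N4+\frac{50(k+1)L_\Delta^2}\theta+\frac{6400\,R^2w_k(\theta\Delta)^2}{\Delta^2}.$$
The claim follows from $N=1+M+T$. ∎

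Lemma 2 makes no reference to the objective. The regularity of $f$ enters through the next estimate.

**Lemma 3.** In every round of Algorithm 2 we have $\Delta\ge\epsilon/(4G_{\mathcal K})$ and, for all $k$ and $\theta$,
$$\frac{R\,w_k(\theta\Delta)}\Delta\le\frac{3\,w_k(\theta\rho)}\rho.$$

*Proof.* In a round, $f(x)-f(p)\ge f(x)-\ell>\epsilon/4$. The subgradient inequality at $x$ gives the first claim.

We now show that $R/\Delta\le3/\rho$. If $f$ is $G$-Lipschitz, then $\Delta\ge\rho/4$, and the bound follows from (3).

Suppose $f$ is $\beta$-smooth, and put $g=\nabla f(p)$ and $r=\|g\|/\beta$. By smoothness, $f\le f(p)$ on the ball of radius $r$ around $p-g/\beta$. This ball therefore lies in $S$, and hence in the halfspace $\nu\cdot(y-p)\le0$. That forces $g=\|g\|\nu$. For a unit vector $u\in U$, take $y=p-r\nu+ru$ in the definition of $U$ to get
$$(\Delta+r)\,u\cdot\nu-r\ge3\Delta/4.$$
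Since $\|u-\nu\|^2=2(1-u\cdot\nu)$, this gives $R^2\le\Delta/(2(\Delta+r))$. By smoothness again,
$$\epsilon/4<f(x)-f(p)\le\beta\Delta(\Delta+r).$$
Together these give $R^2/\Delta^2\le2\beta/\epsilon=2/\rho^2$.

If $\Delta\le\rho$, the second claim follows from $R/\Delta\le3/\rho$ and the monotonicity of $w_k$. If $\Delta>\rho$, it follows from $R\le1$ and (2). ∎

We are now ready for the upper bound.

*Proof of Theorem 1.* The algorithm maintains $\hat x\in\mathcal K$ and $\underline f\le f^*$, so its output is correct. Initially $h\le G_{\mathcal K}D$, and each phase multiplies $h$ by at most $3/4$. Hence there are $O(L)$ phases.

A round that returns a point multiplies $\Delta$ by at most $3/4$. Every point of $\mathcal K$ is at distance at least $\Delta-D$ from $S$, so such a round has $\Delta\le4D$. By the first claim of Lemma 3, a phase has $O(L)$ rounds, and $L_\Delta=O(L)$ in each of them.

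Choose $(k,\theta)$ that attains (1) within a factor of two. Round $\theta$ down to an element of $\{1/2,1/4,\dots\}$, which loses at most another factor of two. By Lemmas 2 and 3, Search does not fail with this $\theta$ once $N$ exceeds a constant multiple of $L^2Q(w,\rho)$. Such an $N$ is at least $1/\theta$, so this $\theta$ is among the values tried. The last value $N^*$ used in a round is thus $O(L^2Q(w,\rho))$.

Lemma 2 with $k=0$ and $\theta=1/2$ also gives $N^*=O(L^2+D^2/\Delta^2)$, so $\log N^*=O(L)$. A run of Search makes at most $N+1$ calls. A round therefore makes $O(N^*\log N^*)=O(L^3Q(w,\rho))$ calls, and there are $O(L^2)$ rounds. ∎

## 4. Proof of Theorem 2

A large value of $Q(\varphi,\rho)$ guarantees only that $\varphi_k(\eta)^2$ is at least of order $\min\{\rho^2Q,\ \rho Q^2\eta/(k+1)\}$ for $k+1\le Q/2$. To serve every profile, the hard set must therefore have caps whose squared widths decay like $1/(k+1)$, for all $k$ at once.

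We take a sublevel set of a weighted $\ell_1$ norm plus a perturbation for each dyadic value of $k$. The slopes of these perturbations may be large, but they vary slowly with the index of the coordinate. They consequently preserve the order of the weights, and this order is what keeps the set hard.

### 4.1 The Hard Set

Let $n\ge32$ be a power of two, and put $J=1+\log_2n$ and $\gamma=1/(6nJ)$. Let
$$\mathcal G=\{g\in[0,n]^n:\ |g_{i+1}-g_i|\le1\ \text{ for all }i<n\}.$$
For each of the $J$ values $m\in\{1,2,4,\dots,n\}$ define
$$\Omega_m(x)=\max_{g\in\mathcal G}\sum_{i=1}^ng_i\Big(|x_i|-\frac1m\Big),\qquad H_m(x)=\sum_{i=1}^n\psi_m(x_i),$$
where $\psi_m(t)=mt^2/2$ for $|t|\le2/m$ and $\psi_m(t)=2|t|-2/m$ otherwise. These functions are convex and nonnegative, and they vanish at $0$. Set
$$\Psi(x)=\sum_{i=1}^n\Big(1+\frac in\Big)|x_i|+\gamma\sum_m\big(H_m(x)+\Omega_m(x)\big),\qquad\mathcal K_0=\{x:\Psi(x)\le1\}.$$

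We can write $\Omega_m(z)$ as the maximum of $\xi\cdot z-\frac1m\sum_ig_i$ over the polytope $\{(\xi,g):g\in\mathcal G,\ |\xi_i|\le g_i\}$. Its subgradients at $z$ are the $\xi$-parts of the maximizers. So each subgradient $\xi^m$ comes with a vector $g^m\in\mathcal G$ that attains $\Omega_m(z)$ and satisfies

$$|\xi^m_i|\le g^m_i,\qquad\xi^m_iz_i=g^m_i|z_i|\qquad\text{for all }i.\tag{8}$$

**Lemma 4.** For every $z$ and every $\xi\in\partial\Psi(z)$ there are $\mu_1,\dots,\mu_n\in[1,3]$ with
$$\mu_{i+1}-\mu_i\ge\frac1{2n},\qquad|\xi_i|\le\mu_i,\qquad\xi_iz_i=\mu_i|z_i|.$$
Moreover, $\|z\|_1\le\Psi(z)\le3\|z\|_1$.

*Proof.* Decompose $\xi$ into subgradients of the summands of $\Psi$, and put
$$\mu_i=1+\frac in+\gamma\sum_m\big(|\psi_m'(z_i)|+g_i^m\big).$$
The relations between $\xi$ and $\mu$ follow from (8). Since $0\le|\psi'_m|\le2$, we have $\mu_{i+1}-\mu_i\ge1/n-3\gamma J=1/(2n)$ and $1\le\mu_i\le2+\gamma J(n+2)\le3$. Finally, $\Psi(z)\ge\|z\|_1$ by definition, and $\Psi(z)\le\Psi(0)+\xi\cdot z\le3\|z\|_1$ by convexity. ∎

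In particular, $\mathcal K_0$ lies in the unit $\ell_1$ ball and has $0$ in its interior. Since $\Psi(0)<1$, the optimality conditions apply. A minimizer $z$ of $u\cdot x$ over $\mathcal K_0$, with $u\neq0$, satisfies

$$\Psi(z)=1,\qquad-u=\lambda\xi\quad\text{for some }\lambda>0\text{ and }\xi\in\partial\Psi(z).\tag{9}$$

**Lemma 5.** The cap widths of $\mathcal K_0$ vanish for $k\ge n$. For $k<n$ they satisfy
$$w_k(\eta)^2\le\min\Big\{1,\ \frac{2304\,Jn^{3/2}\eta}{k+1}\Big\}.$$

*Proof.* Only the second bound in the minimum needs an argument. Fix $u\ne0$, take $z$ and $\xi$ as in (9), and let $x\in C(u,\eta)$. Then
$$\Psi(x)-\Psi(z)-\xi\cdot(x-z)\le\frac{u\cdot(x-z)}\lambda\le\eta\|\xi\|\le3\sqrt n\,\eta.$$
Fix a decomposition of $\xi$ into subgradients of the summands, independent of $x$. The left side splits into the linearization errors of the summands, and each of these is nonnegative. For a given $m$, the errors $e_H$ of $H_m$ and $e_\Omega$ of $\Omega_m$ therefore satisfy

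$$e_H+e_\Omega\le3\sqrt n\,\eta/\gamma=18Jn^{3/2}\eta.\tag{10}$$

For $m=1$, all coordinates of $x$ and $z$ lie where $\psi_1$ is quadratic, so $e_H=\|x-z\|^2/2$. This proves the lemma for $k\le1$.

For $k\ge2$, let $m$ be the largest power of two with $2m\le k$, so that $4m\ge k+1$. Write $g=g^m$ and
$$I=\{i:g_i>0\}\cup\{i:|z_i|>2/m\}.$$
For small $t>0$ the vector $(g-t\mathbf 1)_+$ belongs to $\mathcal G$. The optimality of $g$ then gives $\sum_{i:g_i>0}(|z_i|-1/m)\ge0$. Since $\|z\|_1\le1$, at most $m$ entries of $g$ are positive, and at most $m/2$ entries of $z$ exceed $2/m$ in absolute value. Hence $|I|\le k$. The set $I$ does not depend on $x$.

Consider an index $i\notin I$ with $|x_i|\le2/m$. Its contribution to $e_H$ is exactly $\frac m2(x_i-z_i)^2$.

Let $I'$ be the set of indices $i\notin I$ with $|x_i|>2/m$. For $i\in I'$ put $t_i=\lfloor m|x_i|/2\rfloor$, so that
$$m|x_i|/4\le t_i\le m|x_i|/2\le n.$$
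The tent $j\mapsto(t_i-|j-i|)_+$ belongs to $\mathcal G$, and its entries sum to at most $t_i^2$. Let $g'\in\mathcal G$ be the coordinatewise maximum of $g$ and all these tents. Then $g'\ge g$, we have $g'_i-g_i\ge t_i$ for $i\in I'$, and $\sum_j(g'_j-g_j)\le\sum_{i\in I'}t_i^2$. Using (8),
$$\begin{aligned}e_\Omega&=\Omega_m(x)-\Big(\xi^m\cdot x-\frac1m\sum_jg_j\Big)\ \ge\ \sum_j(g'_j-g_j)\Big(|x_j|-\frac1m\Big)\\&\ge\sum_{i\in I'}\Big(t_i|x_i|-\frac{t_i^2}m\Big)\ \ge\ \frac m8\sum_{i\in I'}x_i^2\ \ge\ \frac m{32}\sum_{i\in I'}(x_i-z_i)^2.\end{aligned}$$
The last step uses $|z_i|\le|x_i|$ on $I'$.

Combining the two kinds of indices with (10),
$$\sum_{i\notin I}(x_i-z_i)^2\le\frac{32}m(e_H+e_\Omega)\le\frac{2304\,Jn^{3/2}\eta}{k+1}.$$
The left side is the squared distance from $x$ to the affine subspace $\{x':x'_i=z_i\text{ for all }i\notin I\}$, whose dimension is at most $k$. ∎

### 4.2 The Resisting Oracle

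For a permutation $\pi$ let $\mathcal K_\pi=\{x:(x_{\pi(1)},\dots,x_{\pi(n)})\in\mathcal K_0\}$. Let $y_0=\frac2n\mathbf 1$, and let $z^\pi$ be the point of $\mathcal K_\pi$ nearest to $y_0$.

**Lemma 6.** For every deterministic method that makes at most $T=n/32$ oracle calls there is a permutation $\pi$, together with valid oracle answers for $\mathcal K_\pi$, such that the output $x$ satisfies $\|x-z^\pi\|\ge c_1/\sqrt n$, where $c_1=1/1536$.

*Proof.* We may assume that exactly $T$ calls are made. Given the $t$th query $u$, let $\pi(t)$ be a coordinate that maximizes $|u_i|$ among those not yet assigned. If $u=0$, answer $0$.

Otherwise, take any completion of $\pi$ and any minimizer $z$ of $u\cdot x$ over $\mathcal K_\pi$. If $z_{\pi(j)}\ne0$ for some $j>t$, then (9) and Lemma 4 give
$$|u_{\pi(j)}|=\lambda\mu_j>\lambda\mu_t\ge|u_{\pi(t)}|,$$
contrary to the choice of $\pi(t)$. So $z$ is supported on $\pi(1),\dots,\pi(t)$. The section of $\mathcal K_\pi$ by these coordinates is the same for all completions. We answer with a minimizer over this section, and this answer is valid for all of them.

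It remains to find two completions with distant nearest points. Let $z$ be the point of $\mathcal K_0$ nearest to $y_0$. Since $\|y_0\|_1=2$, we have $y_0\notin\mathcal K_0$. So $\Psi(z)=1$ and $y_0-z=\lambda\xi$ for some $\lambda>0$ and $\xi\in\partial\Psi(z)$. By Lemma 4,
$$z_i=(2/n-\lambda\mu_i)_+,\qquad1/3\le\|z\|_1\le1.$$
The upper bound on $\|z\|_1$ gives $\lambda\ge1/(3n)$. The lower bound shows that at least $n/6$ entries of $z$ are positive. Since $\mu$ is increasing, these include the first $3T$ entries. Hence
$$z_i-z_{i+T}\ge\frac{\lambda T}{2n}\ge\frac1{192\,n}\qquad(T<i\le2T).$$

Let $\pi$ be any completion after $T$ calls. Obtain a second completion $\pi'$ by exchanging $\pi(i)$ and $\pi(i+T)$ for all $T<i\le2T$. Since $y_0$ is invariant under permutations, $z^\pi$ and $z^{\pi'}$ are the corresponding rearrangements of $z$. Thus
$$\|z^\pi-z^{\pi'}\|\ge\frac{\sqrt{2T}}{192\,n}=\frac1{768\sqrt n}.$$
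The method has the same output on both sets, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 2.* Take $\pi$ and $x$ from Lemma 6, and suppose $x\in\mathcal K_\pi$. Since $z^\pi$ is the projection of $y_0$,
$$\|x-y_0\|^2-\|z^\pi-y_0\|^2\ge\|x-z^\pi\|^2\ge c_1^2/n.$$
We also have $\|z^\pi-y_0\|\le\|y_0\|=2/\sqrt n$, and so
$$\|x-y_0\|-\|z^\pi-y_0\|\ge\frac{\sqrt{4+c_1^2}-2}{\sqrt n}\ge\frac{c_1^2}{5\sqrt n}.$$

Now scale the construction by $\omega=A\rho\sqrt n$, where $A=6/c_1^2$. That is, let $\mathcal K=\omega\mathcal K_\pi$ and $y=\omega y_0$. A feasible output has error at least $\beta A^2\rho^2c_1^2/2>\epsilon$ in the smooth case, and at least $GA\rho c_1^2/5>\epsilon$ in the Lipschitz case. Thus $n/32$ calls do not suffice.

We finally choose $n$ so that $\mathcal K$ obeys $\varphi$. By Lemma 5, the cap widths of $\mathcal K$ vanish for $k\ge n$, and for $k<n$,

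$$w_k(\eta)^2\le\min\Big\{A^2\rho^2n,\ \frac{2304\,AJn^2\rho\,\eta}{k+1}\Big\}.\tag{11}$$

For $k+1\le Q/2$, the choice $\theta=2(k+1)/Q$ in (1) shows that $\varphi_k(\theta\rho)^2\ge\rho^2Q/2$. The two monotonicity properties of a profile extend this to all depths:

$$\varphi_k(\eta)^2\ge\min\Big\{\frac{\rho^2Q}2,\ \frac{Q^2\rho\,\eta}{4(k+1)}\Big\}.\tag{12}$$

By (11) and (12), $\mathcal K$ obeys $\varphi$ provided that $A^2n\le Q/2$ and $2304\,AJn^2\le Q^2/4$. Both conditions hold if $n$ is the largest power of two not exceeding $64c_0Q/\sqrt{\ln Q}$ and $c_0$ is small enough. For $Q_0$ large enough we have $n\ge32$, and by construction $n/32\ge c_0Q/\sqrt{\ln Q}$. Lastly, $G_{\mathcal K}D/\epsilon=O(n)$ for both objectives, so $L=O(\ln Q)$. ∎

## 5. Derivation of Previous Rates and Extensions

We write $\asymp$ for equality up to constant factors. We will repeatedly use that, for $j\ge1$ and $b\ge0$,

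$$\inf_{0<\theta\le1}\Big\{\frac j\theta+b\theta\Big\}\asymp j+\sqrt{jb}.\tag{13}$$

### 5.1 Arbitrary Sets and Fixed Dimension

Every set has $w_0\le D$ and $w_d=0$, so $Q(w,\rho)\le1+\min\{D^2/\rho^2,\ d\}$. Up to logarithms, this gives the classical bound $\beta D^2/\epsilon$ and its non-smooth counterpart $G^2D^2/\epsilon^2$. It also gives the bound $O(dL^5)$, of the kind obtained by cutting planes.

### 5.2 Strongly and Uniformly Convex Sets

Recall that $\mathcal K$ is $\alpha$-strongly convex if, for all $v,z\in\mathcal K$ and $t\in[0,1]$, it contains the ball of radius $t(1-t)\frac\alpha2\|v-z\|^2$ around $tv+(1-t)z$. Let $z$ minimize $u\cdot x$ over $\mathcal K$ for a unit vector $u$. Minimizing $u\cdot x$ over this ball and letting $t\to0$ gives

$$u\cdot(v-z)\ge\frac\alpha2\|v-z\|^2\qquad(v\in\mathcal K).\tag{14}$$

So $w_0(\eta)^2\le2\eta/\alpha$, and (13) yields $Q=O(1+(\alpha\rho)^{-1/2})$. This is the $1/t^4$ rate.

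For $q$-uniformly convex sets, the exponent $2$ in the definition and in (14) is replaced by $q$. Then $w_0(\eta)=O(\eta^{1/q})$, and the case $s=0$ of Section 6.4 gives the rate $t^{-(q+2)/(q-1)}$ of Pokutta (2026).

### 5.3 Objectives Given by a Gradient Oracle

For the smooth and strongly convex objectives considered by Garber and Hazan, explicit access to $f$ is unnecessary. As in Lan & Zhou (2016) and Pokutta (2026), we use the oracle to compute gradient steps approximately.

**Corollary 1.** Let $f$ be $\beta$-smooth and $\alpha_f$-strongly convex, with both constants known, and let $\kappa=\beta/\alpha_f$. An $\epsilon$-optimal feasible point can be found with $O(\kappa L)$ gradient evaluations, no other access to $f$, and $O\big(\kappa^2(L+\ln\kappa)^6Q(w,\rho)\big)$ oracle calls.

*Proof.* Let $x_{t+1}$ be the output of Algorithm 2, with accuracy $\epsilon/(2\kappa)$, on the quadratic
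$$x\mapsto\nabla f(x_t)\cdot(x-x_t)+\frac\beta2\|x-x_t\|^2.$$
Let $x^*$ be optimal and put $h_t=f(x_t)-f^*$. By smoothness, comparison with the point $x_t+(x^*-x_t)/\kappa$, and strong convexity,
$$h_{t+1}\le h_t+\frac1\kappa\Big(\nabla f(x_t)\cdot(x^*-x_t)+\frac{\alpha_f}2\|x^*-x_t\|^2\Big)+\frac\epsilon{2\kappa}\le\Big(1-\frac1\kappa\Big)h_t+\frac\epsilon{2\kappa}.$$
One oracle call gives an upper bound on $h_0$ that is at most $G_{\mathcal K}D$. So a computable number $O(\kappa L)$ of steps suffices.

Each subproblem has resolution $\rho/\sqrt{2\kappa}$, and $Q(w,\rho/\sqrt{2\kappa})\le2\kappa Q(w,\rho)$ by the monotonicity of $w_k$. Strong convexity gives $\alpha_fD\le2G_{\mathcal K}$, so the gradients of each quadratic on $\mathcal K$ have norm at most $(1+2\kappa)G_{\mathcal K}$. Theorem 1 now gives the count. ∎

The smooth instance of Theorem 2 has $\kappa=1$. So for fixed $\kappa$, the number of oracle calls in Corollary 1 is optimal among deterministic methods, up to logarithms, under every profile.

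## 6. Examples of Partially Curved Sets

Table 2 lists sets for which widths with $k>0$ matter. The convex hulls and sums below are in general not uniformly convex, so the earlier dimension-free bounds in Table 1 give only $1/t$ for them.

Each upper bound applies to the sets named in its row. Theorem 2 applies to the class of all sets with the same profile. We do not claim that its hard set is itself a convex hull, a sum or a linear image of the stated form.

| Set | Bound on $w_k(\eta)$ | Error after $t$ calls |
|---|---|---|
| convex hull of $m$ strongly convex sets | $\sqrt{2\eta/\alpha}$ for $k\ge m-1$ | $m^2/(\alpha^2t^4)$ for $t\gtrsim m$ |
| strongly convex set plus a set with widths $(k+1)^{-s}$, $s\ge\frac12$ | $\sqrt{2\eta}+(k+1)^{-s}$ | $t^{-(1+4s)/(1+s)}$ |
| image of a strongly convex set, singular values $s_1\ge\dots\ge s_d>0$ | $s_{k+1}\sqrt{2\eta/(\alpha s_d)}$ | $j^2s_j^4/(\alpha^2s_d^2t^4)$ for $j\le d$, $t\gtrsim j$ |
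| power profile, $q\ge2$, $s\ge0$ | $(k+1)^{-s}\eta^{1/q}$ | $t^{-\frac q{q-1}(1+2\max\{s,1/q\})}$ |

*Table 2. Rates for $1$-smooth objectives, up to constants and logarithms. For $1$-Lipschitz objectives, take square roots.*

### 6.1 Convex Hulls

Let $\mathcal K$ be the convex hull of compact $\alpha$-strongly convex sets $\mathcal K_1,\dots,\mathcal K_m$. Only the oracle of $\mathcal K$ is available. Given a unit vector $u$, let $E$ be the affine hull of the $m$ minimizers of $u\cdot x$ over the pieces. By (14),
$$\frac\alpha2\operatorname{dist}(v,E)^2\le u\cdot v-\min_{z\in\mathcal K}u\cdot z$$
holds on each piece. The left side is convex in $v$ and the right side is affine, so it holds on all of $\mathcal K$. Thus $w_{m-1}(\eta)^2\le2\eta/\alpha$, and by (13),
$$Q(w,\rho)=O\Big(m+\sqrt{m/(\alpha\rho)}\Big).$$

### 6.2 Minkowski Sums

Let $\mathcal K=\mathcal K_1+\mathcal K_2$, where $\mathcal K_1$ is $1$-strongly convex. Suppose that, for every $k$, the compact convex set $\mathcal K_2$ lies within $(k+1)^{-s}$ of an affine subspace of dimension at most $k$. A cap of $\mathcal K$ is contained in the sum of $\mathcal K_2$ and a cap of $\mathcal K_1$ of the same depth. So $\mathcal K$ obeys $\varphi_k(\eta)=\sqrt{2\eta}+(k+1)^{-s}$. By (13),
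$$Q(\varphi,\rho)\asymp\min_{j\ge1}\big\{j+\sqrt{j/\rho}+j^{-2s}\rho^{-2}\big\}.$$
For $s\ge1/2$ and $\rho\le1$, the last two terms balance at $j\asymp\rho^{-3/(1+4s)}$, where they dominate the first. Hence $Q(\varphi,\rho)\asymp\rho^{-(2+2s)/(1+4s)}$.

### 6.3 Underdetermined Least Squares

Garber and Hazan also consider minimizing $\frac12\|Ax-b\|^2$ over an $\alpha$-strongly convex set $\mathcal K'$, where $A$ has $d$ linearly independent rows. Let $s_1\ge\dots\ge s_d>0$ be the singular values of $A$. We run Algorithm 2 on $\mathcal K=A\mathcal K'$ with the objective $\frac12\|z-b\|^2$. The oracle is $c\mapsto A\mathcal O_{\mathcal K'}(A^\top c)$. The output lifts to $\mathcal K'$ because it is a convex combination of points with known preimages.

Since $\|A^\top u\|\ge s_d\|u\|$, a cap of $\mathcal K$ of depth $\eta$ lies in the image of a cap of $\mathcal K'$ of depth $\eta/s_d$. By (14), it lies in an ellipsoid with semi-axes $s_j\sqrt{2\eta/(\alpha s_d)}$. Up to logarithms, the number of oracle calls is therefore at most
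$$\min_{1\le j\le d}\Big\{j+s_j\sqrt{\frac j{\alpha s_d\sqrt\epsilon}}\Big\}.$$
In particular, a bounded number of very large singular values affects only the logarithmic factors.

### 6.4 Power Profiles

Let $\varphi_k(\eta)=(k+1)^{-s}\eta^{1/q}$ with $q\ge2$ and $s\ge0$, and let $\rho\le1$. Substituting $j=k+1$ and $t=j/\theta$ in (1) gives
$$Q(\varphi,\rho)=\inf_{t\ge j\ge1}\big\{t+j^{2/q-2s}\,t^{-2/q}\rho^{2/q-2}\big\}.$$
The best choice of $j$ is $1$ if $s\le1/q$, and $\lfloor t\rfloor$ otherwise. Balancing the two terms gives
$$Q(\varphi,\rho)^{1+2\max\{s,1/q\}}\asymp\rho^{2/q-2},$$
which is the last row of Table 2. By Theorem 2, decay of the widths with $s\le1/q$ cannot improve the exponent of any deterministic method.

## 7. Conclusions and Open Problems

We have shown that, under every Euclidean curvature profile, the deterministic linear-oracle complexity of minimizing an explicit smooth or Lipschitz convex function is given by (1) up to logarithms. A single algorithm attains all these bounds. Strong convexity of the set enters as a bound on the first cap width $w_0$, and small dimension enters as the vanishing of the later ones.

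Three questions remain.

Algorithm 2 stores all its cuts and solves the program (4) exactly. Can the same rates be obtained with iterations nearly as cheap as a Frank-Wolfe step, and with fewer logarithms?

For strongly and uniformly convex sets, randomization does not improve the rate (Pokutta, 2026). Does Theorem 2 hold for randomized methods under every profile?

Finally, the theorem of Garber and Hazan holds in any norm, while Lemma 1 is Euclidean. What replaces (1) when caps and objectives are measured in $\ell_p$, Schatten or group norms?

## Appendix A. Proof of Lemma 1

Let $\Phi_j$ be the optimal value of (4) with the first $j$ cuts. Then $\Phi_0=0$, attained at $(\nu,I)$. We bound $\Phi_T$ from above, and then show that each cut raises the value by at least $1/5$.

**The upper bound.** The constraints of (4) are unchanged when $a_j$ is replaced by $b_j$. Let $P=\sigma^2\sum_jb_jb_j^\top$ and $X=(I+P)^{-1}$. Since $\sigma^2b_jb_j^\top\preceq X^{-1}$, we have $\sigma^2b_j^\top Xb_j\le1$. So $(u^*,X)$ is feasible for all $T$ cuts. As $\operatorname{tr}X\le d$,
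$$\Phi_T\le\frac{\|u^*-\nu\|^2}{\sigma^2}+\ln\det(I+P).$$
By Fischer's inequality, $\det(I+P)$ is at most the product of the determinants of its diagonal blocks on $F$ and $F^\perp$. The block of $P$ on $F$ has norm at most $\sigma^2TB^2$. Its block on $F^\perp$ has trace at most $\sigma^2Tr^2$. Hence
$$\ln\det(I+P)\le\dim F\cdot\ln(1+\sigma^2TB^2)+\sigma^2Tr^2.$$

**The gain from one cut.** Fix $j<T$. Let $(u,X)$ be optimal for the first $j$ cuts, with $u=u_{j+1}$. Let $(u',X')$ be optimal for the first $j+1$ cuts. Put
$$Y=X^{1/2},\qquad Z=(Y^{-1}X'Y^{-1})^{1/2},\qquad u^\circ=\frac{u+u'}2,$$
so that $X'=YZ^2Y$. For $i\le j$ write $t_i=(u_i-u)\cdot a_i$ and $t_i'=(u_i-u')\cdot a_i$. Feasibility of the two solutions means
$$\sigma\|Ya_i\|\le t_i,\qquad\sigma\|ZYa_i\|\le t'_i.$$
We construct $X^\circ$ such that $(u^\circ,X^\circ)$ is feasible for the first $j$ cuts and

$$\Phi(u^\circ,X^\circ)\le\frac{\Phi_j+\Phi_{j+1}}2-\ln\frac98.\tag{15}$$

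*Case 1: $Z$ has an eigenvalue below $1/2$.* Take $X^\circ=Y\big(\frac{I+Z}2\big)^2Y$. By the triangle inequality, $\sigma\sqrt{a_i^\top X^\circ a_i}\le(t_i+t_i')/2$, which is the required constraint. By convexity, $\|u^\circ-\nu\|^2$ and $\operatorname{tr}X^\circ=\|(Y+ZY)/2\|_F^2$ are at most the averages of the corresponding terms for the two solutions. If $z_1,\dots,z_d$ are the eigenvalues of $Z$, then
$$\ln\det X^\circ-\frac{\ln\det X+\ln\det X'}2=\sum_{l=1}^d\ln\frac{(1+z_l)^2}{4z_l}.$$
Every term of this sum is nonnegative, and a term with $z_l<1/2$ is at least $\ln(9/8)$. This proves (15).

*Case 2: $Z\succeq I/2$.* Let $W=YZY$ and $\delta=(u-u')/(2\sigma)$, and take $X^\circ=W+\delta\delta^\top$. By the Cauchy–Schwarz inequality,
$$\sigma^2a_i^\top X^\circ a_i\le t_it_i'+\frac{(t_i-t_i')^2}4=\Big(\frac{t_i+t_i'}2\Big)^2,$$
so $(u^\circ,X^\circ)$ is feasible. Since $Z\preceq(I+Z^2)/2$, we have $\operatorname{tr}W\le(\operatorname{tr}X+\operatorname{tr}X')/2$. The extra trace $\|\delta\|^2$ is absorbed by the parallelogram identity:
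$$\frac{\|u^\circ-\nu\|^2}{\sigma^2}+\|\delta\|^2=\frac{\|u-\nu\|^2+\|u'-\nu\|^2}{2\sigma^2}.$$
For the determinant we have
$$\ln\det X^\circ=\frac{\ln\det X+\ln\det X'}2+\ln\big(1+\delta^\top W^{-1}\delta\big).$$
Let $a=a_{j+1}$, which is nonzero by the hypothesis of the lemma. The new constraint on $(u',X')$ reads $\sqrt{a^\top X'a}\le2\,\delta\cdot a$. Also, $Z\succeq I/2$ gives $W\preceq2X'$. Therefore
$$\delta^\top W^{-1}\delta\ge\frac{(\delta\cdot a)^2}{a^\top Wa}\ge\frac18,$$
and (15) follows.

In both cases $\Phi_j\le\Phi(u^\circ,X^\circ)$, so (15) gives $\Phi_{j+1}-\Phi_j\ge2\ln(9/8)>1/5$. Hence $\Phi_T\ge T/5$. Together with the upper bound, this proves the lemma. ∎
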